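# How Sharp Is Too Sharp? Escape Thresholds for Layer-wise Model Recombination with One Sharp Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Model Recombination (FedMR) replaces averaging by a random shuffle of layers among $K$ models, with the aim of escaping sharp minima. We determine how far this idea can go at a minimum shared by $N$ clients. Local training contracts the distance to the minimum by a factor $a<1$ on $N-1$ clients, and may expand it by a factor $B$ on the remaining one. For models with $n\ge2$ layers, let $\theta=\frac12+\log_n(1/a)$. Under uniformly random dispatch, we prove that no rule for permuting layers, even an adaptive one, escapes when $B\le c_0K^\theta e^{c_1N/K}$. We construct a quadratic instance on which FedMR escapes once $B\ge K^\theta e^{CN/K}$. For fixed $n$, $a$ and participation ratio, the best threshold is therefore $\Theta(N^\theta)$. On the same instance, the threshold is $\Theta(N)$ for averaging and exponential in $N$ for independent training. Thus recombination escapes polynomially earlier than averaging there if $n>a^{-2}$, and polynomially later if $n<a^{-2}$. For linear local training with finitely many generic client types and a constant participation ratio, we also identify the threshold exponent of each instance.

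**Keywords:** Federated Learning, Model Recombination, Dynamical Stability, Lower Bounds

## 1 Introduction

In Federated Learning (FL), a server usually merges local models by Federated Averaging (FedAvg) [2]. Hu et al. [1] proposed FedMR, which keeps $K$ models and shuffles each layer among them in every round. They motivate it by comparing it with FedAvg and with independent training (Indep), where intact models move between clients. In their picture, shuffling pushes the models out of sharp minima at which the other two methods can remain.

This picture is supported by experiments. The convergence theorem in [1] concerns strongly convex losses with vanishing learning rates, and does not address escape. Its key lemma says that recombination preserves the sum of the models and their total squared distance to any point. Indep has both properties too, so the lemma cannot separate the two methods. This leaves the following question: *how sharp must a minimum be before recombination escapes it, and can a better recombination rule lower this threshold?*

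We answer it for a basic form of heterogeneity. All clients share a minimizer, and the learning rate is fixed. The minimum is too sharp for this learning rate on one client, whose local training amplifies errors by up to $B$. Every other client contracts errors by a factor $a$. Our contributions are as follows, with $\theta=\frac12+\log_n(1/a)$.

- **A lower bound for all recombination rules.** Under random dispatch, every rule converges to the minimum if $B\le c_0K^\theta e^{c_1N/K}$. Local training may be nonlinear and stochastic (Theorem 1).
- **A matching example.** On an explicit quadratic instance, FedMR escapes if $B\ge K^\theta e^{CN/K}$. For fixed $n$, $a$ and $K/N$, no rule improves on this by more than a constant factor (Theorem 2).
- **The exponent of a given instance.** For linear local training with finitely many generic client types and $K=\Omega(N)$, the threshold of FedMR is $N^{1/s+o(1)}$. The number $s\le1/\theta$ is determined by how the other clients couple the layers, and $s=0$ means a superpolynomial threshold. Here the client need only be sharp in one direction (Theorem 3).

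## 2 Related Work

The closest work falls into three categories.

*Recombination-based methods* exchange parts of models. Besides FedMR, WASH [3] shuffles individual parameters and notes the same conservation of squared distances. Mosaic Learning [4] gossips model fragments, with a worst-case rate that does not depend on the number of fragments.

*Stability-based analyses* ask at which minima an optimizer can remain. Wu, Ma and E [5] related this to sharpness and to its non-uniformity across samples. Exact mean-square criteria for SGD appear in [6, 7]. Chemnitz and Engel [8] showed that, under regularity conditions, the sign of a Lyapunov exponent decides which minima SGD can reach. We adopt their almost-sure viewpoint. Gürbüzbalaban et al. [9] compared the tails of centralized, decentralized and disconnected SGD through random matrix products.

*Tree models* describe products of sparse random matrices. Cook and Derrida [10] connected such products with directed polymers on trees, which Derrida, Evans and Speer [11] analyzed using non-integer moments. We borrow the tree approximation and fractional moments from this literature. We also use the cascade martingale of [12] and the connecting-word argument of Feng [13]. In our problem, a single weight grows with the size of the system.

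To our knowledge, no escape threshold for recombination was previously known. Mean-square analysis cannot supply ours: on our example it gives the same value $\Theta(\sqrt N)$ for FedMR and Indep, for every $n$ (Section 5.1).

## 3 Motivation

This section is heuristic and assumes $K=N$.

**FedAvg and independent training.** FedAvg divides the output of the sharp client by $N$, so it becomes unstable when $B\approx N$. Under Indep, a model meets the sharp client once in about $N$ rounds and contracts in between. Escape then needs $Ba^N\gtrsim1$.

**Intuition of the threshold.** Under FedMR, the $n$ layers of an amplified model enter $n$ different models. Local training spreads each error over all layers, and the next shuffle carries it into $n^2$ models. After $\log_nN$ rounds, the error reaches most models and returns to the sharp client. By then its norm has shrunk by $a^{\log_nN}$, and one model holds an $N^{-1/2}$ share of that norm. The gain around this loop is
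$$B\cdot a^{\log_nN}\cdot N^{-1/2}=BN^{-\theta}.$$
A proof must also control rare early returns, which dominate the second moment, and cancellations between errors that meet in one model.

## 4 Escape Analysis

### 4.1 Overview of the Setting

A model $w\in\mathbb R^d$ has $n\ge2$ layers, with coordinate projections $P_1,\dots,P_n$. The server holds a population $x=(x^1,\dots,x^K)$ in $K\le N$ slots. We write $|w|$ and $\|x\|$ for Euclidean norms, and use the operator norm for matrices. A round has three steps.

- **Step 1 (Recombination).** The server permutes each layer among the slots.
- **Step 2 (Dispatch).** It draws a uniformly random ordered list of $K$ distinct clients, independently of everything earlier, and sends one model to each.
- **Step 3 (Local training).** Each client returns its trained model to the same slot.

A *recombination rule* chooses the permutations in Step 1. It may depend on the losses and on the whole history. FedMR uses independent uniform permutations, and Indep uses the identity.

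Let $x_t$ be the population after round $t$, and place the common minimizer at $0$. A method is *trapped* if, from every start, $x_t\to0$ exponentially fast almost surely. It *escapes* if, from every nonzero start, $\liminf_t t^{-1}\log\|x_t\|>0$ almost surely. Throughout,
$$\theta=\tfrac12+\log_n(1/a).$$
Theorems 1–3 are proved in Appendix A.

### 4.2 The Limit of Recombination

**Assumption 4.1.** There are $a\in(0,1)$ and $B\ge1$ with the following property. On input $w$, each *regular* client $i<N$ returns a model of norm at most $a|w|$. The *sharp* client $N$ returns a model of norm at most $B|w|$.

For example, $E$ gradient steps of size $\eta<1/L$ on an $L$-smooth, $\mu$-strongly convex loss give $a=(1-\eta\mu)^E$.

**Theorem 1 (Lower bound).** *There are $c_0,c_1>0$, depending only on $a$, such that under Assumption 4.1 every recombination rule is trapped whenever*
$$B\le c_0K^\theta\exp(c_1N/K).$$
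*If Assumption 4.1 holds only near $0$, the same condition gives convergence with probability tending to one as $x_0\to0$.*

### 4.3 A Matching Instance

Let each layer be $\mathbb C\cong\mathbb R^2$, and put $\zeta=e^{2\pi\mathrm i/n}$. Define
$$(Ow)_j=n^{-1/2}\sum_{\ell=1}^n\zeta^{j\ell}\,\overline{w_\ell}.$$
This real-linear isometry satisfies $O^2=I$, so it is symmetric. Consider the strongly convex losses
$$f_i(w)=\frac{\langle w,(I-aO)w\rangle}{2\eta}\quad(i<N),\qquad f_N(w)=\frac{(1+B)|w|^2}{2\eta}.\tag{1}$$
With one gradient step of size $\eta$ per round, regular clients apply $aO$ and the sharp client applies $-BI$. Hence Assumption 4.1 holds.

**Theorem 2 (Tightness).** *For all $n\ge2$, $a\in(0,1)$ and $K\le N$, FedMR escapes on instance (1) whenever*
$$B\ge K^\theta\exp(4\theta n^3N/K).$$

### 4.4 The Threshold of a Given Instance

We now allow general linear local training, as arises from gradient steps on quadratic losses.

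**Assumption 4.2.** Fix the layer partition and a finite set $\mathcal A$ of invertible matrices of norm at most $a<1$, called *types*. Fix also a positive probability vector $\nu$ on $\mathcal A$ and constants $\kappa,\beta>0$. Each regular client applies one type, and the fraction applying $A$ tends to $\nu(A)$ as $N\to\infty$. The sharp client applies a matrix $A_N$ with $\|A_N\|=B\ge1$ and $\|A_N^{-1}\|\le\beta$. Finally, $K\ge\kappa N$.

**Assumption 4.3 (Genericity).** (i) No proper nonzero subspace is invariant under all types and all $P_\ell$. (ii) No nonzero vector has the same image under all types.

For independent $A^{(1)},A^{(2)},\dots$ with law $\nu$ and for $p>0$, define
$$Z_m(p)=\sum_{\ell_0,\dots,\ell_m}\mathbb E\,\big\|P_{\ell_m}A^{(m)}P_{\ell_{m-1}}\cdots A^{(1)}P_{\ell_0}\big\|^p.$$
This sequence is submultiplicative, so $\varphi(p)=\lim_m m^{-1}\log Z_m(p)$ exists. Put
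$$s=\inf\{p>0:\varphi(p)<0\}.$$

**Theorem 3 (Instance-wise exponent).** *Under Assumptions 4.2 and 4.3, we have $s\le1/\theta$, and:*

1. *For each $p\in(s,2]$ there is $c>0$ such that, for large $N$, FedMR is trapped whenever $B\le cN^{1/p}$.*
2. *For each $p\in(0,s)$ there is $C$ such that, for large $N$, FedMR escapes whenever $B\ge CN^{1/p}$.*

## 5 Comparison Results

### 5.1 Threshold Comparison

Both baselines can be solved exactly on instance (1).

Under Indep, each round multiplies the norm of a model by $B$ with probability $1/N$, and by $a$ otherwise.

Under FedAvg, a round applies $((K-1)aO-BI)/K$ with probability $K/N$, and $aO$ otherwise. Both eigenvalues $\pm1$ of $O$ occur, since $O(\mathrm iw)=-\mathrm iOw$. The multipliers have the largest moduli on the eigenspace of $-1$, where these are $((K-1)a+B)/K$ and $a$.

The law of large numbers now gives the first two rows of Table 1. Below the listed value the method is trapped, and above it the method diverges from almost every start.

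**Table 1: Thresholds in $B$ on instance (1).**

| Method | General $K$ | $K=N$, with $n,a$ fixed |
|---|---|---|
| Indep | $a^{1-N}$ | $e^{\Theta(N)}$ |
| FedAvg | $Ka^{1-N/K}-(K-1)a$ | $\Theta(N)$ |
| FedMR | between $c_0K^\theta e^{c_1N/K}$ and $K^\theta e^{4\theta n^3N/K}$ | $\Theta(N^\theta)$ |

If $n>a^{-2}$, then $\theta<1$. For large $K=N$, FedMR then escapes minima that trap both baselines, as the motivation in [1] suggests.

Second moments do not detect the separation from Indep. On this instance, every recombination rule satisfies
$$\mathbb E\|x_{t+1}\|^2=\big((1-1/N)a^2+B^2/N\big)\,\mathbb E\|x_t\|^2.$$

### 5.2 Impacts of Local Training

If $n<a^{-2}$, the comparison reverses on every instance with symmetric linear maps. Take $K=N$ large and $2N\le\|A_N\|\le c_0N^\theta$. The FedAvg matrix has spectral radius at least $2-a>1$, while Theorem 1 traps every recombination rule.

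For $a=(1-\eta\mu)^E$, matching the order of the FedAvg threshold therefore requires $n\ge e^{2\eta\mu E}$. The number of layers must grow exponentially with the amount of local training.

With too few layers, FedMR can remain at minima that are very sharp even for the global loss. On instance (1) with $K=N$ and $B=c_0N^\theta$, every eigenvalue of the global Hessian is at least $c_0N^{\theta-1}/\eta$. For $\theta>1$, this exceeds the gradient descent limit $2/\eta$ by an unbounded factor.

### 5.3 Impacts of Layer Coupling

Suppose that each parameter is its own layer. Then $\varphi(p)=\log\rho(G_p)$, where $(G_p)_{ij}=\mathbb E|A_{ij}|^p$ and $\rho$ is the spectral radius. Under the assumptions of Theorem 3, the threshold of FedMR is polynomially below $N$ if $\rho(G_1)>1$, and polynomially above $N$ if $\rho(G_1)<1$. A condition of the same form governs asynchronous linear iterations [15].

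For example, let $n$ be a power of two and let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix. The types $\pm aH$ give $\rho(G_p)=n(a/\sqrt n)^p$, so $1/s=\theta$. Thus the exponent $\theta$ is also attained when the client is sharp in a single direction.

The positive definite types $a(2I\pm H)/3$ correspond to learning rates below $1/L$ on the regular clients. They give $\rho(G_p)\ge(n-1)(a/(3\sqrt n))^p$, so $1/s\to1/2$ as $n\to\infty$.

### 5.4 Limitations

We assume a common minimizer and one sharp client. The constant in Theorem 2 is large, so the separations are asymptotic. For linear local training, escape means divergence. For nonlinear training with the same Jacobians at $0$, Lemma A.1 shows that the population leaves a neighborhood of the minimum. We do not determine where it goes next or how well it generalizes.

## 6 Conclusion

At a common minimizer with one sharp client, the best escape threshold of layer-wise recombination is $\Theta(N^{1/2+\log_n(1/a)})$, for random dispatch and fixed $n$, $a$ and $K/N$. Uniform shuffling attains it on an explicit instance. Whether this improves on averaging depends on how the number of layers compares with $a^{-2}$.

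## A Proofs of the Escape Thresholds

### A.1 Notations

A *site* $\sigma=(k,\ell)$ is one layer of one slot, with value $x_\sigma=P_\ell x^k$. For a fixed $p\in(0,2]$, its *mass* is $M_\sigma=|x_\sigma|^p$. The mass $M(\cdot)$ of a model or a population is the sum over its sites. Recombination preserves the mass of the population. For a model $w$,
$$|w|^p\le M(w)\le n^{1-p/2}|w|^p.\tag{2}$$

Both escape proofs use the following criterion.

**Lemma A.1.** *Suppose that local training is linear and invertible. Suppose also that, for some $m$ and $\varepsilon>0$, FedMR satisfies $\mathbb E\log M(x_m)\ge\varepsilon$ whenever $M(x_0)=1$. Then FedMR escapes. If the local maps are instead nonlinear, fix $0$, and have these linear maps as derivatives there, then some ball around $0$ is left almost surely from every nonzero start.*

*Proof.* By homogeneity, the increments of $\log M(x_{jm})$ have conditional mean at least $\varepsilon$. The one-round increments of $\log M(x_t)$ are bounded. The strong law for martingales gives the first claim.

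In the nonlinear case, $m$ rounds apply one of finitely many maps, each with an invertible derivative at $0$. In a small ball, the increments therefore remain bounded and have mean at least $\varepsilon/2$. Since $\log M$ is bounded above there, the ball is left almost surely. ∎

### A.2 Proof of Theorem 1

Let $y_t$ be the model sent to client $N$ in round $t$, with $y_t=0$ if that client is not selected. Each realized regular update $w\mapsto w'$ is multiplication by a matrix of norm at most $a$. Indeed, take $w'w^\top/|w|^2$, or $0$ if $w=0$.

We split the population into components. Component $0$ starts as $x_0$. Component $r\ge1$ starts after round $r$, and consists of the output of client $N$ in its slot. In each later round, a component is permuted along with the population. Its slot sent to client $N$ is then set to zero, and its other slots are multiplied by the realized matrices. By induction, the components sum to $x_t$.

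Consider component $r\ge1$ just before the dispatch of round $r+j$. It occupies at most $k_j=\min(n^j,K)$ slots and has norm at most $a^{j-1}B|y_r|$. Given the past, each slot goes to client $N$ with probability $1/N$.

Let $p\le1$ and $e_t=\mathbb E|y_t|^p$. Hölder's inequality over the occupied slots and subadditivity of $|\cdot|^p$ give
$$e_t\le a^{p(t-1)}\|x_0\|^p+\sum_{j=1}^{t-1}g_je_{t-j},\qquad g_j=\frac{k_j^{1-p/2}a^{p(j-1)}B^p}{N}.\tag{3}$$
Put $\tau=\log_nK$. Since $a=n^{1/2-\theta}$,
$$g_j=\frac KN\Big(\frac B{aK^\theta}\Big)^p\times\begin{cases}n^{-(1-p\theta)(\tau-j)},&j\le\tau,\\ a^{p(j-\tau)},&j>\tau.\end{cases}$$

Let $p_0=1/(1+2\log_2(1/a))$ and $D=5+1/\log(1/a)$. For $p\le p_0$ we have $p\theta\le1/2$. The last factor then sums over $j$ to at most
$$\frac1{1-2^{-1/2}}+\frac1{1-a^p}\le\frac Dp.$$
Choose
$$p=\min\Big(p_0,\frac{eDK}N\Big),\qquad c_1=\frac1{eD},\qquad c_0=a\Big(\frac{p_0}{3D}\Big)^{1/p_0}.$$
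As $pc_1N/K\le1$, the hypothesis on $B$ gives
$$\sum_jg_j\le\frac{eDK}{pN}\Big(\frac{c_0}a\Big)^p.$$
If $p=eDK/N$, the right side is $(c_0/a)^p<1$. If $p=p_0$, it is at most $e/3<1$.

The tail of $(g_j)$ is geometric, so some $\lambda\in(a^p,1)$ satisfies $\sum_jg_j\lambda^{-j}<1$. Induction in (3) gives $e_t\le C\lambda^t\|x_0\|^p$. Since $\|x_t\|\le a\|x_{t-1}\|+B|y_t|$, we obtain
$$\mathbb E\|x_t\|^p\le C'\lambda^t\|x_0\|^p.$$
Markov's inequality and the Borel–Cantelli lemma show that the rule is trapped.

If Assumption 4.1 holds only for $|w|\le\varrho$, let clients return $0$ on larger inputs. The modified process leaves the ball $\|x\|\le\varrho$ with probability at most $\sum_t\mathbb E\|x_t\|^p/\varrho^p=O(\|x_0\|^p)$. Until then, the two processes agree. ∎

### A.3 Proof of Theorem 2

Take $p=1/\theta<2$, so that $n(a/\sqrt n)^p=1$. With this choice, a regular client exactly preserves the mass of a model that has only one nonzero layer. We compare the mass lost when sites meet with the mass gained at the sharp client.

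**One regular update.** By (2),
$$n^{-2}M(w)\le M(aOw)\le M(w).\tag{4}$$
Also, $M(aOw)=\frac1n\sum_j|z_j|^p$, where $z_j=\sum_\ell\zeta^{j\ell}\overline{w_\ell}$. Let $M_*(w)$ be the largest mass of a layer of $w$.

If $p\le1$, subadditivity gives $|z_j|^p\ge2M_*(w)-M(w)$. If $p>1$, the identity $\overline{w_\ell}=\frac1n\sum_j\zeta^{-j\ell}z_j$ and Jensen's inequality give $M(aOw)\ge M_*(w)$. In both cases,
$$M(aOw)\ge M(w)-2\big(M(w)-M_*(w)\big).\tag{5}$$

**One round.** Let $M(x_0)=1$. Let $w^1,\dots,w^K$ be the recombined models, and let $y$ be the one sent to client $N$, or $0$ if there is none. Put
$$b=B^p-1,\qquad\Lambda=2\sum_k\big(M(w^k)-M_*(w^k)\big).$$
Then $M(x_1)=S+bM(y)$, where $S$ is the mass that would result if client $N$ left its input unchanged. By (4) and (5), $\max(n^{-2},1-\Lambda)\le S\le1$. Since $\log S\ge-(1-S)/S$,
$$\log M(x_1)\ge-n^2\Lambda+\log(1+bM(y)).\tag{6}$$

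Order the site masses as $M_1\ge\dots\ge M_{nK}$, and set
$$Q=\sum_i\min(1,nKM_i)\ge1.$$

*Loss.* Site $i$ shares a slot with an earlier site with probability at most $(i-1)/K$. Moreover, $iM_i\le\min(1,nKM_i)$. Hence $\mathbb E\Lambda\le2Q/K$.

*Gain.* We have $\log(1+bM(y))\ge\frac1n\sum_{i\in y}\log(1+bM_i)$, and each site lies in $y$ with probability $1/N$. Concavity and monotonicity give
$$\log(1+bM_i)\ge\min(1,nKM_i)\log\Big(1+\frac b{nK}\Big).$$

Substituting these bounds in (6),
$$\mathbb E\log M(x_1)\ge\frac QK\Big[\frac K{nN}\log\frac{B^p}{nK}-2n^2\Big].$$
The hypothesis implies $B^p\ge nK\exp(3n^3N/K)$. The right side is then at least $1/K$, and Lemma A.1 applies. ∎

### A.4 Key Lemmas for Theorem 3

Assumptions 4.2 and 4.3 hold from now on. Constants $c,C>0$ may change from line to line. They do not depend on $N$, $A_N$ or $x_0$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in $A_N$ and $x_0$. Let $\nu_{\min}=\min_A\nu(A)$.

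By (2) and the bounds on inverses, there is $\chi\in(0,1)$ such that every client multiplies mass by at least $\chi$. A regular client multiplies it by at most $n$.

A *word* of length $m$ is a product $P_{\ell_m}A^{(m)}\cdots A^{(1)}P_{\ell_0}$ of types and projections. For fixed types, the squared Frobenius norms of these $n^{m+1}$ words sum to at most $da^{2m}$. Hölder's inequality gives $\varphi(p)\le(1-p\theta)\log n$ for $p\le2$. Hence $s\le1/\theta$.

Invertibility makes $\varphi$ finite. Words have norm at most $a^m$, so $\varphi$ is strictly decreasing. Therefore $\varphi>0$ on $(0,s)$ and $\varphi<0$ on $(s,\infty)$.

**Two trees.** The *forward tree* starts from a vector $v$ supported in one layer. A node with value $v'$ draws an independent type $A\sim\nu$ and has the $n$ children $P_\ell Av'$. Let $T_m(v)$ be the total mass at depth $m$. Then $\chi T_m\le T_{m+1}\le nT_m$.

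The *backward tree* starts from a uniformly random model $X_0$ of $x_0$, and is defined by
$$Y_j=\sum_\ell P_\ell X_{j-1}^{(\ell)},\qquad X_j=AY_j.$$
Here the copies $X_{j-1}^{(\ell)}$ of $X_{j-1}$ and the type $A\sim\nu$ are independent.

The *reference process* is FedMR with $A_N$ replaced by a fixed type $A_0$.

**Lemma A.2.** *Fix $m$ and consider the reference process.*

1. *Started from a single site with value $v$, its mass after $m$ rounds is within total variation $o(1)$ of $T_m(v)$.*
2. *For each slot, there is an event of probability $1-O(1/K)$ that is independent of the permutations of round $1$. Given this event, the input and output of the slot in round $m$ have density at most $1+o(1)$ with respect to the law of $(Y_m,X_m)$.*

*Proof.* Follow the site forward, or the slot backward, for $m$ rounds. This produces a bounded number of lineages. Two distinct sites are mapped to the same slot with probability at most $1/K$, in either direction. With probability $1-O(1/K)$, the lineages therefore use distinct slots for training in each round. This event depends only on the permutations of rounds $2,\dots,m$.

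Given this event, the types and the initial sites come from boundedly many draws without replacement. Each outcome has probability at most $1+o(1)$ times its probability under independent sampling. This proves both statements. ∎

**Lemma A.3.** *For all $e,v\in\mathbb R^d$, some word $\Gamma$ of length at most $d$ satisfies $|\langle e,\Gamma v\rangle|\ge c|e||v|$.*

*Proof.* For $v\ne0$, let $V_j$ be the span of the images of $v$ under words of length at most $j$. Each $V_j$ is invariant under the projections, and $V_{j+1}=V_j+\sum_{\ell,A}P_\ell AV_j$. The chain stabilizes by $j=d$ at a nonzero subspace invariant under all types. By Assumption 4.3(i), $V_d=\mathbb R^d$. Compactness of the unit spheres gives a uniform $c$. ∎

**Lemma A.4.** *If $0<p<s$, then $\alpha_m:=\inf_v\mathbb E\log T_m(v)\to\infty$. The infimum is over unit vectors supported in one layer.*

*Proof.* **Growth in mean.** Apply Lemma A.3 to a top right singular vector of a word $W$ of length $m$. It gives a word $\Gamma$ with $|W\Gamma v|\ge c\|W\|$. Summing over words with their probabilities,
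$$\sum_{j=0}^d\mathbb ET_{m+j}(v)\ge\nu_{\min}^dc^pZ_m(p).$$
Thus $\mathbb ET_{m+d}(v)\ge cZ_m(p)\to\infty$. Fix $h$ with $\mathbb ET_h(v)\ge2$ for all such unit $v$.

**Almost-sure growth.** Give the root weight $1$. Consider a nonzero node at depth $ih$, with value $v'$ and weight $\omega$. To each descendant $v''$ at depth $(i+1)h$, assign the weight $\omega|v''|^p/\mathbb ET_h(v')$. Zero nodes have weight zero.

The total weight $L_i$ at depth $ih$ is a martingale of mean one, and $L_i\le2^{-i}T_{ih}(v)$. Since types are contractions, each weight at that depth is at most $2^{-i}$. Independence of the subtrees gives
$$\mathbb E(L_{i+1}-L_i)^2\le n^{2h}2^{-i}.$$
So $L_i$ converges in $L^2$. By Cauchy–Schwarz, its limit is positive with probability at least $\delta_0=1/(1+2n^{2h})$.

Hence the event $\liminf_t t^{-1}\log T_t(v)\ge(\log2)/h$ has probability at least $\delta_0$, for every $v$. Every depth contains a nonzero node. The conditional probability of this event given any finite number of levels is therefore also at least $\delta_0$. By Lévy's zero–one law, it has probability one. Since $t^{-1}\log T_t(v)$ is bounded, Fatou's lemma gives $\mathbb E\log T_t(v)\to\infty$.

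**Uniformity.** Each function $v\mapsto\mathbb E\log T_t(v)$ is continuous. By compactness, there is $t_0$ such that every $v$ has a time $t(v)\in[1,t_0]$ with $\mathbb E\log T_{t(v)}(v)\ge1$. Condition on depth $t(v)$ and apply Jensen's inequality, weighting nodes in proportion to their masses. For $m\ge t_0$, this gives
$$\alpha_m\ge1+\min_{1\le j\le t_0}\alpha_{m-j}.$$
Therefore $\alpha_m\to\infty$. ∎

**Lemma A.5.** *If $s<p\le2$, there is $\lambda<1$ such that, for large $N$, the reference process satisfies $\mathbb EM(x_t)\le C\lambda^tM(x_0)$ for all $t$.*

*Proof.* We first show that $\mathbb E|X_m|^p\le\varepsilon_m\mathbb E|X_0|^p$ with $\varepsilon_m\to0$. For $p\le1$, subadditivity gives this with $\varepsilon_m=Z_m(p)$.

For $p>1$, let $\bar A=\mathbb EA$ and $\bar x=\mathbb EX_0$. For a node of the backward tree, let $V$ be the product of types and projections that carries its output to the root. Reveal the nodes in order of depth, starting at the root. Then $X_m-\bar A^m\bar x$ is a sum of martingale differences:

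- a node of type $A$ at depth $j<m$ contributes $V(A-\bar A)\bar A^{m-1-j}\bar x$;
- a leaf contributes $V(X_0-\bar x)$, with its own copy of $X_0$.

The sum of $\mathbb E\|V\|^p$ over depth $j$ is at most $nZ_j(p)$. For real martingale differences and $1\le p\le2$, the von Bahr–Esseen inequality [14] states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$. Apply it to each coordinate, and use $\|\bar A\|\le a$ and $|\bar x|^p\le\mathbb E|X_0|^p$. We may take
$$\varepsilon_m=C\sum_{j=0}^mZ_j(p)\,a^{p(m-j)}\to0.$$

Now consider a slot of the reference process after round $m$. Outside the event in Lemma A.2(2), bound its norm by the sum of the norms of the initial sites on its $n^m$ incoming paths. Each of these sites remains uniform within its layer. Therefore
$$\mathbb E|x_m^k|^p\le(\varepsilon_m+o(1))\,\mathbb E|X_0|^p.$$
By (2), $\mathbb EM(x_m)\le n(\varepsilon_m+o(1))M(x_0)$. Choose $m$, and then $N$, so that this factor is at most $1/2$. Iterating proves the lemma, since mass grows by at most $n$ in each intermediate round. ∎

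### A.5 Proof of Theorem 3

**Part 1.** Let $y_r$ be as in Section A.2. Let $J_r$ be the population with $(A_N-A_0)y_r$ in the slot of client $N$ and zero elsewhere. Let $U_{r,t}$ be the reference evolution over rounds $r+1,\dots,t$, which is independent of $J_r$. Then
$$x_t=U_{0,t}x_0+\sum_{r=1}^tU_{r,t}J_r,\qquad\mathbb EM(J_r)\le\frac{n(2B)^p}N\,\mathbb EM(x_{r-1}).$$
Put $q=\max(1,p)$ and $u_t=(\mathbb EM(x_t))^{1/q}$. Lemma A.5 and the triangle inequality give
$$u_t\le C\lambda^{t/q}u_0+C(B^p/N)^{1/q}\sum_{r=1}^t\lambda^{(t-r)/q}u_{r-1}.$$
If $B^p/N$ is below a small constant, $u_t$ decays exponentially, by the induction used for (3). Hence FedMR is trapped.

**Part 2.** By Lemma A.4, fix $m\ge d+2$ with $\alpha_m\ge5$. Let $M(x_0)=1$. By Lemma A.1, it suffices to prove $\mathbb E\log M(x_m)\ge1$.

Let $\delta\le1/(2n)$ be a small constant, to be fixed in Case 1. Call a site *visible* if its mass is at least $\delta/K$, and *heavy* if its mass is at least $1/(2nK)$. Heavy sites are visible, and their total mass is at least $1/2$.

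*Case 1: fewer than $\delta K$ sites are visible.* For a heavy site $\sigma$, let $\mathcal D_\sigma$ be the set of its at most $n^m$ descendant sites after round $m$. Call $\sigma$ *isolated* if no path into $\mathcal D_\sigma$ starts at another visible site or passes through client $N$.

Condition on the permutations of rounds $2,\dots,m$ and on the slot of $\sigma$ in round $1$. At most $n^{2m}$ paths enter $\mathcal D_\sigma$. Each starting site other than $\sigma$ is uniform among at least $K-1$ candidates, so it is visible with probability at most $2\delta$. Each slot on a path goes to client $N$ with probability $1/N$. Hence
$$\Pr(\sigma\text{ is not isolated})\le C(\delta+1/N),$$
with $C$ independent of $\delta$.

Run the reference process from $\sigma$ alone, with the same permutations and clients. Write its final mass as $M_\sigma R_\sigma$. Then $\chi^m\le R_\sigma\le n^m$, and Lemma A.2(1) gives $\mathbb E\log R_\sigma\ge5-o(1)$.

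If $\sigma$ is isolated, the true value at each site of $\mathcal D_\sigma$ differs from its value in this process by at most $n^m(\delta/K)^{1/p}$. Use the inequality $|v|^p\le2|v+\Delta|^p+2|\Delta|^p$. For small $\delta$, the true mass of $\mathcal D_\sigma$ is then at least
$$\tfrac12M_\sigma R_\sigma-n^{3m}\delta/K\ge\tfrac14M_\sigma R_\sigma.$$

Set $R'_\sigma=R_\sigma$ if $\sigma$ is isolated, and $R'_\sigma=\chi^m$ otherwise. Isolated heavy sites have disjoint descendant sets, and $M(x_m)\ge\chi^m$ always holds. Therefore
$$M(x_m)\ge\frac18\sum_{\sigma\text{ heavy}}M_\sigma R'_\sigma.$$
Jensen's inequality over the heavy sites gives
$$\mathbb E\log M(x_m)\ge\min_{\sigma\text{ heavy}}\mathbb E\log R'_\sigma-\log16\ge5-\log16-C\delta-o(1).$$
Fix $\delta$ so small that this is at least $1$ for large $N$.

*Case 2: at least $\delta K$ sites are visible.* Constants may now depend on $\delta$. Put $\gamma=(\delta/K)^{1/p}$, and let $e$ be a unit top right singular vector of $A_N$. Some layer has at least $\delta K/n$ visible sites, so $\Pr(|Y_1|\ge\gamma)\ge\delta/n$.

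By Assumption 4.3(ii) and compactness, $\max_{A,A'\in\mathcal A}|Av-A'v|\ge c|v|$ for all $v$. Let $X_1'$ be an independent copy of $X_1=AY_1$. Given $Y_1$ and $X_1'$, some type thus places $X_1$ at distance at least $c|Y_1|/2$ from $X_1'$. It follows that
$$\Pr(|X_1-X_1'|\ge c\gamma)\ge c.$$
There are finitely many words of length at most $d$. By Lemma A.3, one fixed word $\Gamma$, of length $j\le d$, therefore satisfies
$$\Pr\big(|\langle e,\Gamma(X_1-X_1')\rangle|\ge c\gamma\big)\ge c.$$

Follow the layers of $\Gamma$ in the backward tree. This gives $Y_{j+2}=VX_1+\Delta$, where $X_1$ is independent of $(V,\Delta)$ and $\Pr(V=\Gamma)\ge\nu_{\min}^d$. The vector $VX_1'+\Delta$ has the same law. With probability at least $c$, the $e$-components of these two vectors differ by at least $c\gamma$. One of the two components then has modulus at least half this difference, so
$$\Pr(|\langle e,Y_{j+2}\rangle|\ge c\gamma)\ge c.$$

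In the true process, client $N$ is selected in round $j+2$ with probability at least $\kappa$, and its slot is independent of the past. With probability $1-O(1/N)$, it trained no ancestor of that slot. Lemma A.2(2) now shows that, with probability at least $c$,
$$M(x_{j+2})\ge|A_Ny_{j+2}|^p\ge c'B^p/K,$$
where $c'>0$ is a constant. Every round multiplies the mass by at least $\chi$. Hence, when $c'B^p\ge K$,
$$\mathbb E\log M(x_m)\ge m\log\chi+c\log(c'B^p/K).$$
This is at least $1$ once $B^p\ge CN$, which completes the proof. ∎
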